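\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\I}{\mathcal I}

\begin{document}
\title{Exact comparison theorems for the preconditioned AOR method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the AOR method for an L-matrix $A=I-L-U$ with the AOR method for $PA$, where $P=I+Q$, $Q\ge0$ has zero diagonal, $0\le\gamma\le1$ and $0<\omega\le1$. When $A$ is a nonsingular M-matrix and $PA$ is a Z-matrix, we give a necessary and sufficient condition for the spectral radius to decrease strictly. If $A$ is also irreducible, the condition is just $Q\ne0$ for $\gamma<1$, and it is a path condition for $\gamma=1$. The corresponding Stein-Rosenberg type theorem is proved when $A$ is irreducible and $A$, $PA$ are L-matrices. For nonsingular M-matrices we also estimate the decrease, under an entrywise condition that allows $PA$ to have positive off-diagonal entries. For $Q=\alpha(L+U)$ and the class of irreducible nonsingular M-matrices with a given AOR convergence factor, we find the exact range of $\alpha$ in which the comparison always holds, and the exact worst convergence factor in this range.
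\end{abstract}

\section{Introduction}

Let the linear system $Ax=f$ of order $n\ge2$ be scaled so that
\[
A=I-L-U,
\]
with $L$ strictly lower and $U$ strictly upper triangular. The AOR method of Hadjidimos \cite{Ha} is the stationary iteration with the matrix
\[
{\mathscr L}_{\gamma,\omega}(A)=(I-\gamma L)^{-1}[(1-\omega)I+(\omega-\gamma)L+\omega U].
\]
It includes the SOR ($\gamma=\omega$), Gauss-Seidel ($\gamma=\omega=1$) and Jacobi ($\gamma=0$, $\omega=1$) methods. Throughout the paper
\[
0\le\gamma\le1,\qquad 0<\omega\le1 .
\]
One way to accelerate the method is to apply it to $PAx=Pf$, where $P=I+Q$ and $Q\ge0$ has zero diagonal. We write $\rho$ and $\tilde\rho$ for the spectral radii of the AOR iteration matrices of $A$ and $PA$.

Particular choices of $Q$ were analysed in \cite{Mi,GJS,KKNU,LS,HNT} and in many later papers. Wang and Song \cite{WS} treated a general $Q$, and members of their class are compared with each other in \cite{SHB}. The most complete comparison of $\tilde\rho$ with $\rho$ known to us is that of Song \cite[Theorems 3.1--3.4]{So}, who derives results for more than thirty preconditioners from it. He shows that $\tilde\rho\le\rho<1$ if $A$ is a nonsingular M-matrix and $PA$ is a Z-matrix. When $A$ is irreducible and $A$, $PA$ are L-matrices, he gives a list of sufficient conditions under which
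\begin{equation}\label{SR}
\tilde\rho<\rho<1,\qquad\text{or}\qquad\tilde\rho=\rho=1,\qquad\text{or}\qquad\tilde\rho>\rho>1 .
\end{equation}
These conditions require $PA$ to be irreducible, or almost every row of $Q$ to be nonzero. The theorems do not say exactly when the inequalities are strict, or how large the gain is. They also exclude positive off-diagonal entries in $PA$. Such entries typically arise when $q_{ij}=-\alpha_{ij}a_{ij}$ with $\alpha_{ij}>1$, a choice studied for the Gauss-Seidel method on diagonally dominant matrices in \cite{KKNU,KNO,KN}.

We address these three points. Let $r$ be defined by $\rho=1-\omega+\omega r$, and let $\sigma=r/(1-\gamma+\gamma r)$.

\begin{itemize}
\item[$\bullet$] Theorem \ref{T1} gives necessary and sufficient conditions for (\ref{SR}) when $A$ is irreducible and $A$, $PA$ are L-matrices. For $\gamma<1$ every $Q\ne0$ satisfies them. The same is true for $\gamma=1$ if $A$ has a symmetric zero pattern. Theorem \ref{T2} characterizes $\tilde\rho<\rho$ for all nonsingular M-matrices, reducible or not, when $PA$ is a Z-matrix.

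\item[$\bullet$] Theorem \ref{T3} bounds $\tilde\rho$ for nonsingular M-matrices without assuming that $PA$ is a Z-matrix. For irreducible $A$ it gives $\tilde\rho\le\rho$ whenever $0\le Q\le\frac{2}{1+\sigma}(L+U)$.

\item[$\bullet$] Theorem \ref{T5} shows that the constant $2/(1+\sigma)$ is best possible. For $Q=\alpha(L+U)$ with $0<\alpha\le2/(1+\sigma)$, it determines the supremum of $\tilde\rho$ over all irreducible nonsingular M-matrices with given $\rho$.
\end{itemize}
We also show that \cite[Theorem 3.1]{So} fails for some singular reducible matrices.

Section \ref{se2} collects the tools. Section \ref{se3} treats general, upper triangular and combination preconditioners in turn, and Section \ref{se4} closes with the questions that remain.

\section{Some concepts and lemmas}\label{se2}

Inequalities between matrices or vectors are entrywise, and $x\gg0$ means that all entries of $x$ are positive. A Z-matrix has nonpositive off-diagonal entries. It is an L-matrix if its diagonal is positive, and a nonsingular M-matrix if it has a nonnegative inverse.

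The graph $G(X)$ of a matrix $X$ has an edge $i\to j$ when $i\ne j$ and $x_{ij}\ne0$. We say that $i$ \emph{leads to} $j$ if $i=j$ or there is a path from $i$ to $j$. A set of vertices is \emph{closed} if no edge leaves it. The \emph{classes} are the strongly connected components. A principal submatrix $X_{SS}$ always keeps the original order of the indices.

We use the Perron-Frobenius theorem and the following facts \cite[Chapters 2 and 6]{BP}. If $X\ge0$ and $x\gg0$, then $Xx\le cx$ implies $\rho(X)\le c$, and $Xx\ge cx$ implies $\rho(X)\ge c$. A Z-matrix $X$ is a nonsingular M-matrix if and only if $Xx\gg0$ for some $x\gg0$. In that case $X$ is an L-matrix and its principal submatrices are nonsingular M-matrices. If a Z-matrix has a regular splitting $X=M-N$, that is, $M^{-1}\ge0$ and $N\ge0$, then it is a nonsingular M-matrix if and only if $\rho(M^{-1}N)<1$.

Write $X=D_X-L_X-U_X$ with $D_X$ diagonal and $L_X$, $U_X$ strictly lower and upper triangular. If $D_X$ is nonsingular, put
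\[
T(X)=(D_X-\gamma L_X)^{-1}[(1-\gamma)L_X+U_X],\qquad r(X)=\rho(T(X)).
\]
The AOR iteration matrix of $X$ is $(1-\omega)I+\omega T(X)$. Hence
\begin{equation}\label{om}
\rho({\mathscr L}_{\gamma,\omega}(X))\le1-\omega+\omega\,r(X).
\end{equation}
Equality holds if $T(X)$ is similar to a nonnegative matrix, in particular if $X$ is an L-matrix.

For $\lambda>0$ define
\[
\sigma(\lambda)=\frac{\lambda}{1-\gamma+\gamma\lambda},\qquad
w_{ij}(\lambda)=\begin{cases}1/\lambda,&i<j,\\ 1,&i=j,\\ 1/\sigma(\lambda),&i>j,\end{cases}
\]
and for any square matrix $X$ let $X[\lambda]=(w_{ij}(\lambda)x_{ij})$. Since $1/\sigma(\lambda)=\gamma+(1-\gamma)/\lambda$, we have
\begin{equation}\label{reg}
X[\lambda]=(D_X-\gamma L_X)-\lambda^{-1}[(1-\gamma)L_X+U_X].
\end{equation}
The number $\sigma(\lambda)$ lies between $\lambda$ and $1$. For $\lambda\ne1$ it equals $1$ only if $\gamma=1$.

The next lemma combines two classical ideas: the weighted matrices used in the proof of the Stein-Rosenberg theorem \cite[Chapter 3]{Va}, and the chained diagonal dominance of Shivakumar and Chew \cite{SC}.

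\begin{lemma}\label{L1}
Let $X$ be an L-matrix and $\lambda>0$.
\begin{itemize}
\item[(i)] $r(X)<\lambda$ if and only if $X[\lambda]$ is a nonsingular M-matrix.
\item[(ii)] If a nonempty closed set $S$ has a nonempty complement $F$, then $r(X)=\max\{r(X_{SS}),r(X_{FF})\}$.
\item[(iii)] If $X$ is irreducible of order at least $2$, then $r(X)>0$ and $X[r(X)]x=0$ for some $x\gg0$.
\item[(iv)] If $x\gg0$ and $X[\lambda]x\ge0$, then $r(X)\le\lambda$. The inequality is strict if and only if every vertex of $G(X)$ leads to some $i$ with $(X[\lambda]x)_i>0$.
\item[(v)] If $x\gg0$ and $X[\lambda]x\le0$, then $r(X)\ge\lambda$. The inequality is strict if every vertex of $G(X)$ leads to some $i$ with $(X[\lambda]x)_i<0$.
\end{itemize}
\end{lemma}

\begin{proof}
The splitting (\ref{reg}) is regular with iteration matrix $T(X)/\lambda$. This gives (i). Part (ii) follows, because a block triangular Z-matrix is a nonsingular M-matrix exactly when its diagonal blocks are.

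The matrix $J(\lambda)=I-D_X^{-1}X[\lambda]$ is nonnegative, is continuous in $\lambda$, and has the graph $G(X)$. By (i),
\begin{equation}\label{J}
r(X)<\lambda\iff\rho(J(\lambda))<1 .
\end{equation}
Under the hypothesis of (iii), $G(X)$ has a cycle, and every cycle has an edge $i\to j$ with $i<j$. Hence $\rho(J(\lambda))\to\infty$ as $\lambda\to0$. By (\ref{J}) and continuity, $r(X)>0$ and $\rho(J(r(X)))=1$. The Perron vector of $J(r(X))$ is the required $x$.

Multiplication by $(D_X-\gamma L_X)^{-1}\ge0$ gives $T(X)x\le\lambda x$ in (iv) and $T(X)x\ge\lambda x$ in (v). This proves the weak inequalities. Put $J=J(\lambda)$ and $z=x-Jx=D_X^{-1}X[\lambda]x$. If every vertex leads to the support of $z$, then
\[
x-J^nx=z+Jz+\dots+J^{n-1}z
\]
is strictly positive in (iv) and strictly negative in (v). In the first case $\rho(J)<1$, so $r(X)<\lambda$. In the second, $\rho(J(\lambda'))>1$ for some $\lambda'>\lambda$, so $r(X)\ge\lambda'>\lambda$.

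Finally, the set $S$ of vertices that do not lead to the support of $z$ is closed. If it is nonempty, then $J_{SS}x_S=x_S$. Hence $\rho(J)\ge1$ and $r(X)\ge\lambda$.
\end{proof}

\begin{lemma}\label{L2}
Let $H$ be an L-matrix. If $X$ has the same diagonal as $H$ and $|X|\le|H|$, then $r(X)\le r(H)$.
\end{lemma}

\begin{proof}
Expanding $(I-\gamma D_X^{-1}L_X)^{-1}$ as a finite geometric series gives $|T(X)|\le T(H)$.
\end{proof}

\begin{definition}
For a given $i$, arrange the other indices in the list
\begin{equation}\label{list}
i-1,\ i-2,\ \dots,\ 1,\ n,\ n-1,\ \dots,\ i+1 .
\end{equation}
A triple $(i,k,j)$ is \emph{descending} if its members are distinct and $k$ precedes $j$ in (\ref{list}). Equivalently, $i>k>j$ or $j>i>k$ or $k>j>i$.
\end{definition}

\begin{lemma}\label{L3}
If $k\ne i$ and $k\ne j$, then
\[
\frac{w_{ij}(\lambda)}{w_{ik}(\lambda)w_{kj}(\lambda)}=
\begin{cases}\sigma(\lambda),&(i,k,j)\text{ is descending},\\
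\lambda\sigma(\lambda),&j=i,\\ \lambda,&\text{otherwise}.\end{cases}
\]
\end{lemma}

\begin{proof}
Put $t=1/\lambda$ and $s=1/\sigma(\lambda)$. For the three descending orders, $(w_{ik},w_{kj},w_{ij})$ is $(s,s,s)$, $(s,t,t)$ and $(t,s,t)$. For $i<k<j$, $k<j<i$ and $j<i<k$ it is $(t,t,t)$, $(s,t,s)$ and $(t,s,s)$. For $j=i$ we have $w_{ik}w_{ki}=st$.
\end{proof}

\section{Preconditioned AOR method and comparison results}\label{se3}

From now on $A=I-B$ is an L-matrix, where $B=(b_{ij})=L+U\ge0$. The matrix $Q=(q_{ij})\ge0$ has zero diagonal, $P=(p_{ij})=I+Q$, and
\[
\tilde A=(\tilde a_{ij})=PA=I-B+Q-QB .
\]
We put $r=r(A)$ and $\tilde r=r(\tilde A)$. By (\ref{om}), $\rho=1-\omega+\omega r$ and $\tilde\rho\le1-\omega+\omega\tilde r$, with equality if $\tilde A$ is an L-matrix.

\subsection{General preconditioners: strict comparison}

\begin{definition}
A vertex $i$ is \emph{active} if there are $k,j$ such that $q_{ik}b_{kj}>0$ and either $\gamma<1$ or $(i,k,j)$ is not descending. We denote by $\I=\I(A,Q)$ the set of vertices that lead in $G(\tilde A)$ to no active vertex.
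\end{definition}

The set $\I$ does not depend on $\omega$ and can be found by a graph search. The following identity is a matrix counterpart of the eigenvector relation in \cite[Lemma 3.2]{So}. For $\gamma=1$, the active vertices are the indices of the nonzero rows of the matrix $\Delta^{(1)}(1)$ used there.

\begin{lemma}\label{L4}
For $\lambda>0$ we have $\tilde A[\lambda]=P[\lambda]A[\lambda]+\Delta(\lambda)$, where
\[
\Delta(\lambda)_{ij}=\sum_kq_{ik}b_{kj}\bigl(w_{ik}(\lambda)w_{kj}(\lambda)-w_{ij}(\lambda)\bigr).
\]
Moreover, $\Delta(\lambda)\ge0$ for $\lambda\le1$ and $\Delta(\lambda)\le0$ for $\lambda\ge1$. If $\lambda\ne1$, row $i$ of $\Delta(\lambda)$ is nonzero exactly when $i$ is active.
\end{lemma}

\begin{proof}
The map $X\mapsto X[\lambda]$ is linear and fixes $I$. Therefore $\tilde A[\lambda]-P[\lambda]A[\lambda]=Q[\lambda]B[\lambda]-(QB)[\lambda]$, which is the stated matrix. The other assertions follow from Lemma \ref{L3}.
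\end{proof}

\begin{theorem}\label{T1}
Suppose that $A$ is irreducible and $\tilde A$ is an L-matrix.
\begin{itemize}
\item[(i)] If $\rho<1$, then $\tilde\rho\le\rho$, and $\tilde\rho<\rho$ if and only if $\I=\emptyset$.
\item[(ii)] If $\rho=1$, then $\tilde\rho=1$.
\item[(iii)] If $\rho>1$, then $\tilde\rho\ge\rho$. The inequality is strict if and only if either $\I=\emptyset$, or the complement $F$ of $\I$ is nonempty and $r(\tilde A_{FF})>r$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to compare $\tilde r$ with $r$. Take $x\gg0$ with $A[r]x=0$. By Lemma \ref{L4}, $\tilde A[r]x=\Delta(r)x$. This vector is zero if $r=1$. If $r\ne1$, it has the sign of $1-r$ at the active vertices and vanishes at the others. Lemma \ref{L1}(iv),(v) now give (i), (ii), the weak inequality in (iii), and the strict inequality in (iii) when $\I=\emptyset$.

Let $r>1$ and $\I\ne\emptyset$. The set $\I$ is closed in $G(\tilde A)$ and contains no active vertex. Hence $\tilde A_{\I\I}[r]x_\I=0$ and $r(\tilde A_{\I\I})=r$. If $F$ is empty, then $\tilde r=r$. Otherwise $\tilde r=\max\{r,r(\tilde A_{FF})\}$ by Lemma \ref{L1}(ii).
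\end{proof}

Call an edge $i\to k$ of $G(A)$ \emph{idle} if $(i,k,j)$ is descending for every $j$ with $b_{kj}>0$. An edge whose reverse is also an edge is never idle.

\begin{corollary}\label{C1}
Let $A$ be irreducible, and consider the matrices $Q\ne0$ for which $\tilde A$ is an L-matrix.
\begin{itemize}
\item[(i)] If $\gamma<1$, then (\ref{SR}) holds for all of them.
\item[(ii)] If $\gamma=1$ and $\rho\ne1$, then (\ref{SR}) holds for all of them if and only if $A$ has no idle edge. In particular, this is so if $A$ has a symmetric zero pattern.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that the index of every nonzero row of $Q$ is active. Then the rows indexed by $\I$ are the same in $A$ and $\tilde A$, so $\I$ is closed in $G(A)$. Since $Q\ne0$, it is not the whole vertex set. Irreducibility gives $\I=\emptyset$, and (\ref{SR}) follows from Theorem \ref{T1}. For $\gamma<1$ the supposition holds because $B$ has no zero row. This proves (i).

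Let $\gamma=1$, and let row $i$ of $Q$ be nonzero with $i$ not active. Let $k$ be the first index in (\ref{list}) with $q_{ik}>0$. If $q_{il}b_{lk}>0$, then $(i,l,k)$ is descending, so $l$ precedes $k$, which is impossible. Thus $0\ge\tilde a_{ik}=q_{ik}-b_{ik}$, and $i\to k$ is an edge of $G(A)$. It is idle because $i$ is not active. So the supposition holds whenever $A$ has no idle edge.

Conversely, let $i\to k$ be idle, and let $q_{ik}=b_{ik}$ be the only nonzero entry of $Q$. Since $b_{ki}=0$, the matrix $\tilde A$ is an L-matrix. No vertex is active, and Theorem \ref{T1} gives $\tilde\rho=\rho$.
\end{proof}

Part (i) shows that for $\gamma<1$ all the additional conditions in \cite[Theorems 3.3 and 3.4]{So} can be dropped. For $\gamma=1$, Theorem \ref{T1} replaces them by a criterion that is also necessary. We next remove irreducibility in the convergent case.

\begin{theorem}\label{T2}
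Suppose that $A$ is a nonsingular M-matrix and $\tilde A$ is a Z-matrix. Then $\tilde A$ is a nonsingular M-matrix and $\tilde\rho\le\rho<1$. The inequality $\tilde\rho<\rho$ holds if and only if $r>0$ and
\[
\I(A_{KK},Q_{KK})=\emptyset\quad\text{for every class $K$ of $G(A)$ with }r(A_{KK})=r .
\]
For $\gamma<1$, the condition on such a class $K$ means simply $Q_{KK}\ne0$.
\end{theorem}

\begin{proof}
If $x\gg0$ and $Ax\gg0$, then $PAx\gg0$. So $\tilde A$ is a nonsingular M-matrix. Also $r<1$ by Lemma \ref{L1}(i).

Fix $i$, and let $S$ be the set of vertices to which $i$ does not lead in $G(A)$. Suppose that $S\ne\emptyset$, and put $u=(q_{ik})_{k\in S}$. Since $a_{lk}=0$ for $l\notin S$ and $k\in S$, we have
\[
u^TA_{SS}=(\tilde a_{ik})_{k\in S}\le0 .
\]
As $A_{SS}^{-1}\ge0$ and $u\ge0$, this forces $u=0$. Thus $q_{ik}>0$ only if $i$ leads to $k$ in $G(A)$.

Consequently $P$ is block triangular with respect to the Frobenius normal form of $A$, and $\tilde A_{KK}=P_{KK}A_{KK}$ for each class $K$. Repeated use of Lemma \ref{L1}(ii) gives
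\[
r=\max_Kr(A_{KK}),\qquad\tilde r=\max_Kr(P_{KK}A_{KK}).
\]
A class with one vertex contributes $0$ to both maxima. To every other class apply Theorem \ref{T1}(i) and Corollary \ref{C1}(i), noting that no vertex is active when $Q_{KK}=0$.
\end{proof}

The following examples show that the form of Theorem \ref{T1} cannot be simplified.

\begin{example}\label{E1}
For $\gamma=1$, one active vertex is not enough. Let the nonzero entries of $B$ and $Q$ be $b_{12}=b_{24}=b_{43}=b_{31}=\frac12$ and $q_{31}=q_{43}=\frac12$. The edges of $G(\tilde A)$ are $1\to2\to4\to1$ and $3\to2$. Vertex $3$ is active, but $\I=\{1,2,4\}$, and $\tilde r=r=\frac14$.
\end{example}

\begin{example}
For $\rho>1$, the zero patterns alone do not decide strictness. Let $\gamma=1$ and $0<c<1$. Let the nonzero entries of $B$ and $Q$ be $b_{21}=b_{32}=b_{43}=1$, $b_{14}=2$, and $q_{21}=q_{24}=q_{32}=q_{43}=1$, $q_{14}=2$, $q_{23}=c$. Then
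\[
\tilde A=\begin{pmatrix}1&0&-2&0\\0&1-c&c-1&-1\\-1&0&1&0\\0&-1&0&1\end{pmatrix}.
\]
Here $\I=\{1,3\}$, $r=2$ and $\tilde r=\max\{2,1/(1-c)\}$. So $\tilde\rho>\rho$ exactly when $c>\frac12$.
\end{example}

\begin{example}
Irreducibility is needed in Theorem \ref{T1}(ii). Let $q_{41}=q_{42}=2$ be the nonzero entries of $Q$, and let
\[
A=\begin{pmatrix}1&-1&-1&0\\-1&1&0&0\\0&0&1&-1\\0&0&0&1\end{pmatrix},\quad\text{so that}\quad
\tilde A=\begin{pmatrix}1&-1&-1&0\\-1&1&0&0\\0&0&1&-1\\0&0&-2&1\end{pmatrix}.
\]
Both are L-matrices and $P$ is nonsingular. By Lemma \ref{L1}, $r=1$, while $\tilde r$ is the root of $\lambda\sigma(\lambda)=2$. Thus $\tilde\rho>\rho=1$ for all $\gamma$ and $\omega$. This contradicts \cite[Theorem 3.1]{So}, which asserts that $\rho=1$ implies $\tilde\rho=1$ for all such pairs. The proof there passes to an irreducible perturbation of $A$, whose spectral radius need no longer be at most $1$.
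\end{example}

\subsection{General preconditioners: size of the gain}

We no longer assume that $\tilde A$ is a Z-matrix. For $i\ne k$ put $\tilde a_{ik}^+=\max\{\tilde a_{ik},0\}$, and for $0<\lambda<1$ put
\[
\sigma_{ik}(\lambda)=\begin{cases}\sigma(\lambda),&(i,k,j)\text{ is descending for some $j$ with }b_{kj}>0,\\ \lambda,&\text{otherwise}.\end{cases}
\]
Then $\lambda\le\sigma_{ik}(\lambda)\le\sigma(\lambda)\le1$, and Lemma \ref{L3} gives
\begin{equation}\label{tri}
w_{ij}(\lambda)\le\sigma_{ik}(\lambda)\,w_{ik}(\lambda)w_{kj}(\lambda)\qquad\text{whenever }b_{kj}>0 .
\end{equation}

\begin{theorem}\label{T3}
Let $A$ be a nonsingular M-matrix and $r<\lambda<1$. If $A$ is irreducible, $\lambda=r$ is also allowed. Suppose that for some $\eta\in[0,1)$,
\begin{equation}\label{cond}
(1-\sigma_{ik}(\lambda))\,q_{ik}-2\tilde a_{ik}^+\ge\eta\,b_{ik}\qquad\text{for all }i\ne k .
\end{equation}
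Then $\tilde A$ has a positive diagonal and
\[
\tilde r\le(1-\eta)\lambda,\qquad\tilde\rho\le1-\omega+\omega(1-\eta)\lambda .
\]
If, in addition, $A$ is irreducible, $Q\ne0$ and the left side of (\ref{cond}) is positive whenever $q_{ik}>0$, then $\tilde r<\lambda$.
\end{theorem}

\begin{proof}
By Lemma \ref{L1}(i) or (iii), there is $x\gg0$ with $B[\lambda]x\le x$. We omit the argument $\lambda$ in $w_{ij}$ and $\sigma_{ik}$. By (\ref{tri}),
\[
((QB)[\lambda]x)_i\le\sum_{k\ne i}\sigma_{ik}q_{ik}w_{ik}(B[\lambda]x)_k\le\sum_{k\ne i}\sigma_{ik}q_{ik}w_{ik}x_k .
\]
Let $C=I-\tilde A=B-Q+QB$. Its diagonal is nonnegative, and $|c_{ik}|=c_{ik}+2\tilde a_{ik}^+$ for $i\ne k$. With $\theta=1-\eta$ we obtain
\begin{equation}\label{main}
(|C|[\lambda]x)_i\le\sum_{k\ne i}w_{ik}\bigl[b_{ik}-(1-\sigma_{ik})q_{ik}+2\tilde a_{ik}^+\bigr]x_k
\le\theta(B[\lambda]x)_i\le\theta x_i .
\end{equation}
Since $w_{ij}(\theta\lambda)\le w_{ij}(\lambda)/\theta$ for all $i,j$, the Z-matrix $H=I-|C|$ satisfies $H[\theta\lambda]x\ge0$.

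It follows that $\tilde a_{ii}=h_{ii}\ge0$, and that $h_{ii}=0$ only if row $i$ of $\tilde A$ vanishes. This cannot happen, because $A$ is nonsingular and $p_{ii}=1$. So $H$ is an L-matrix. Lemmas \ref{L2} and \ref{L1}(iv) give $\tilde r\le r(H)\le\theta\lambda$.

Under the additional assumptions, the first inequality in (\ref{main}) gives $(H[\lambda]x)_i>0$ for every nonzero row $i$ of $Q$. The remaining rows of $H$ are rows of $A$. Follow a path in $G(A)$ from any vertex until it first meets the index of a nonzero row of $Q$. This is also a path in $G(H)$, so $r(H)<\lambda$ by Lemma \ref{L1}(iv).
\end{proof}

If $\tilde A$ is a Z-matrix, then (\ref{cond}) holds with $\eta=0$. Letting $\lambda$ decrease to $r$, we recover \cite[Theorem 3.2]{So}.

\begin{corollary}\label{C2}
Let $A$ be an irreducible nonsingular M-matrix, $\sigma=\sigma(r)$ and $\sigma_{ik}=\sigma_{ik}(r)$.
\begin{itemize}
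\item[(i)] If $\tilde A$ is a Z-matrix and $Q\ge\alpha B$ with $0\le\alpha\le1$, then $\tilde r\le(1-\alpha+\alpha\sigma)r$.
\item[(ii)] Let $q_{ik}=\alpha_{ik}b_{ik}$ with $0\le\alpha_{ik}\le2/(1+\sigma_{ik})$. Then $\tilde A$ has a positive diagonal and
\[
\tilde r\le r\max_{b_{ik}>0}\bigl(|1-\alpha_{ik}|+\alpha_{ik}\sigma_{ik}\bigr)\le r .
\]
If also $Q\ne0$, and $\sigma_{ik}<1$ and $\alpha_{ik}<2/(1+\sigma_{ik})$ whenever $q_{ik}>0$, then $\tilde\rho<\rho$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{T3} with $\lambda=r$. In (i) take $\eta=\alpha(1-\sigma)$. In (ii) we have $\tilde a_{ik}^+\le\max\{\alpha_{ik}-1,0\}\,b_{ik}$. Hence the left side of (\ref{cond}) is at least $(1-|1-\alpha_{ik}|-\alpha_{ik}\sigma_{ik})b_{ik}$. This is nonnegative, and it is positive where $q_{ik}>0$ under the additional assumptions.
\end{proof}

The corresponding results in \cite[Corollaries 3.10 and 3.12]{So} are stated for $\alpha_{ik}\le1$ and do not estimate the gain. The bound $2/(1+\sigma_{ik})$ exceeds $1$ whenever $\gamma<1$.

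\subsection{Upper triangular preconditioners}

For upper triangular $Q$, the situation of Example \ref{E1} cannot occur, and $G(\tilde A)$ need not be examined.

\begin{theorem}\label{T4}
Let $\gamma=1$, and let $A$ be an irreducible nonsingular M-matrix. Suppose that $Q$ is strictly upper triangular and $\tilde A$ is a Z-matrix. Then $\tilde\rho<\rho$ if and only if $q_{ik}b_{kj}>0$ for some $i<k$ and some $j$ with $j\le i$ or $j>k$.
\end{theorem}

\begin{proof}
For $i<k$, the triple $(i,k,j)$ is descending exactly when $i<j<k$. So the condition says that there is an active vertex. By Theorem \ref{T2} it is necessary. For sufficiency, suppose that $v$ is active and $\I\ne\emptyset$. We derive a contradiction.

Let $S$ consist of all $k$ such that $p_{ik}>0$ for some $i\in\I$. It contains $\I$. Take such $i$ and $k$, and let $b_{kj}>0$ with $j\notin\I$. Since $\I$ is closed in $G(\tilde A)$,
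\[
0=\tilde a_{ij}=q_{ij}-\sum_lp_{il}b_{lj}.
\]
Hence $q_{ij}>0$ and $j\in S$. Thus $S$ is closed in $G(A)$, and so it contains every vertex.

As $v\notin\I$, we have $q_{iv}>0$ for some $i\in\I$, and $i<v$. The vertex $i$ is not active, so $b_{vj}=0$ for all $j>v$. Row $v$ of $Q$ is nonzero, so $N=\{v+1,\dots,n\}$ is nonempty and $u=(q_{vk})_{k\in N}\ne0$. But $u^TA_{NN}=(\tilde a_{vk})_{k\in N}\le0$ and $A_{NN}^{-1}\ge0$, which force $u=0$.
\end{proof}

The condition in Theorem \ref{T4} is the disjunction of ($ii_1$) and ($ii_2$) in \cite[Theorem 3.47]{So}, where $\tilde A$ is also required to be irreducible. For nonsingular M-matrices that requirement is superfluous, and the condition is necessary.

We now take the superdiagonal preconditioner of \cite{GJS,KKNU}.

\begin{corollary}\label{C3}
Let $A$ be an irreducible nonsingular M-matrix. Let $q_{i,i+1}=\alpha_ib_{i,i+1}$ with $0\le\alpha_i<2/(1+r)$, and let the other entries of $Q$ vanish. If $Q\ne0$, then $\tilde\rho<\rho<1$.
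\end{corollary}

\begin{proof}
The index $i+1$ is the last in (\ref{list}), so $\sigma_{i,i+1}(r)=r<1$. Apply Corollary \ref{C2}(ii).
\end{proof}

This includes the Gauss-Seidel method, for which the bound is sharp. Indeed, take $n=2$ and $b_{12}=b_{21}=\sqrt r$. Then $\rho=r$ and $\tilde\rho=r|1-\alpha_1|/|1-\alpha_1r|$. This equals $r$ at $\alpha_1=2/(1+r)$ and exceeds $r$ for $2/(1+r)<\alpha_1<1/r$.

\subsection{Combination preconditioners}

Let $Q=\alpha(L+U)$ with $\alpha>0$, so that $\tilde A=I-(1-\alpha)B-\alpha B^2$. For $0<r<1$, let $\mathcal M_r$ be the set of irreducible nonsingular M-matrices $A$, of all orders $n\ge2$, with unit diagonal and $r(A)=r$. Put $\sigma=\sigma(r)$ and
\[
\Phi(\lambda)=|1-\alpha|\sqrt{\frac{r\sigma}{\lambda\sigma(\lambda)}}+\alpha\,\frac{r\sigma}{\lambda},\qquad\lambda>0 .
\]

\begin{theorem}\label{T5}
Let $Q=\alpha(L+U)$, $\alpha>0$ and $0<r<1$.
\begin{itemize}
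\item[(i)] If $\alpha\le2/(1+\sigma)$, then $\Phi(\lambda)=1$ has a unique root $\lambda_*\in(0,r]$, and
\[
\sup_{A\in\mathcal M_r}\tilde\rho=1-\omega+\omega\lambda_* .
\]
\item[(ii)] If $\alpha>2/(1+\sigma)$, there is $A\in\mathcal M_r$ for which $\tilde A$ has unit diagonal and $\tilde\rho>\rho$.
\end{itemize}
\end{theorem}

The upper bound rests on a lemma about words in two matrices. We will apply it to multiples of $U$ and $L$, so that a word records the upward and downward steps of a walk in $G(A)$. Counting such steps was used for a different comparison problem by Gemignani and Poloni \cite[Section 6]{GP}.

\begin{lemma}\label{L5}
Let $X,Y\ge0$ satisfy $(X+Y)x=x$ for some $x\gg0$. Let $\mu,\nu,\psi\ge0$ and $0<\varphi\le1$ satisfy
\begin{equation}\label{key}
\mu+\nu=1,\qquad\varphi^{-1}-1\le\nu(1-\psi).
\end{equation}
Put $R_1=\mu(\varphi^{-1}X+\varphi Y)$ and $R_2=\nu(\psi X^2+XY+YX+\varphi^2Y^2)$. Then $\rho(R_1+R_2)\le1$.
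\end{lemma}

\begin{proof}
Define $S_0=I$, $S_1=R_1$ and $S_m=R_1S_{m-1}+R_2S_{m-2}$. Then $S_m=\sum_\pi V(\pi)\,\pi$, where the sum is over the formal words $\pi$ of length $m$ in the letters $X,Y$. The coefficients are $V(\emptyset)=1$, $V(X)=\mu/\varphi$, $V(Y)=\mu\varphi$ and
\begin{align*}
V(XX\pi)&=\tfrac{\mu}{\varphi}V(X\pi)+\nu\psi V(\pi),&
V(XY\pi)&=\tfrac{\mu}{\varphi}V(Y\pi)+\nu V(\pi),\\
V(YX\pi)&=\mu\varphi V(X\pi)+\nu V(\pi),&
V(YY\pi)&=\mu\varphi V(Y\pi)+\nu\varphi^2V(\pi).
\end{align*}
Let $c$ be the maximum of $V(\pi)/\varphi$ over the words of length at most $2$. We claim that for all words $\pi$,
\[
\text{(a)}\quad V(\pi)\le c,\qquad\qquad
\text{(b)}\quad\varphi^{-1}V(Y\pi)+\nu V(\pi)\le(1+\nu)c .
\]
We regard (b) as a statement about the word $Y\pi$ and use induction on the length. Both statements hold for words of length at most $2$. Put $\chi=\mu/\varphi+\nu\psi$. By (\ref{key}), $\chi+\nu/\varphi\le1+\nu$, and hence $\chi\le1$. A word of length at least $3$ has one of four forms, with $\pi$ nonempty.

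\emph{The word $XX\pi$.} Here $V(XX\pi)\le\chi c\le c$.

\emph{The word $XY\pi$.} By (b) for $Y\pi$,
\[
V(XY\pi)\le\mu[(1+\nu)c-\nu V(\pi)]+\nu V(\pi)=(1-\nu^2)c+\nu^2V(\pi)\le c .
\]

\emph{The word $YY\pi$.} Here $V(YY\pi)\le\varphi c$, which gives both (a) and (b).

\emph{The word $YX\pi$.} We have $V(YX\pi)\le(\mu\varphi+\nu)c\le c$. The left side of (b) is
\[
\varphi^{-1}V(YX\pi)+\nu V(X\pi)=V(X\pi)+\frac{\nu}{\varphi}V(\pi).
\]
If $\pi=X\pi'$, then $V(X\pi)\le\chi c$ by the recurrence, so this is at most $(\chi+\nu/\varphi)c\le(1+\nu)c$. If $\pi=Y\pi'$, the recurrence shows that it equals $\varphi^{-1}V(Y\pi')+\nu V(\pi')$. This is at most $(1+\nu)c$ by (b) for $Y\pi'$. The claim is proved.

By (a), $S_mx\le c(X+Y)^mx=cx$. For $0<\zeta<1$, a rearrangement of nonnegative terms shows that
\[
\sum_{m\ge0}(\zeta R_1+\zeta^2R_2)^m=\sum_{m\ge0}\zeta^mS_m
\]
converges. Hence $\rho(\zeta R_1+\zeta^2R_2)<1$. Let $\zeta\to1$.
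\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Put $\beta=|1-\alpha|$ and $H=I-\beta B-\alpha B^2$. The function $\Phi$ is continuous and strictly decreasing, and it tends to $\infty$ as $\lambda\to0$. Also $\Phi(r)=\beta+\alpha\sigma$, which is at most $1$ exactly when $\alpha\le2/(1+\sigma)$. This gives the existence and uniqueness of $\lambda_*$ in (i).

\emph{Upper bound in (i).} Let $A\in\mathcal M_r$. Note that $\alpha<2$, so $\beta\le1$. Put
\[
a=\frac{r}{\lambda_*},\qquad d=\frac{\sigma}{\sigma(\lambda_*)},\qquad g=\gamma\sigma\in[0,1].
\]
The definition of $\sigma(\cdot)$ gives
\[
d=g+(1-g)a,\qquad\sigma-r=g(1-r),\qquad1-\sigma=(1-g)(1-r).
\]
In particular, $1\le d\le a$. Set
\[
\varphi=\sqrt{d/a},\qquad\mu=\beta a\varphi,\qquad\nu=\alpha a\sigma,\qquad\psi=r/\sigma .
\]
The equation $\Phi(\lambda_*)=1$ says that $\mu+\nu=1$. Moreover, $\nu(1-\psi)=\alpha ag(1-r)$.

We check the inequality in (\ref{key}). If $\gamma=1$, then $g=1$, $\alpha\le1$ and $\Phi(r)=1$. So $a=\varphi=1$, and the inequality is clear. If $\gamma<1$, then $g<1$. With $h=1-1/a$ we have $1-\varphi\le1-\varphi^2=gh$. From $\mu+\nu=1$ and $1\le\alpha+\beta$ we get
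\[
h=1-\beta\varphi-\alpha\sigma\le\beta(1-\varphi)+\alpha(1-\sigma)\le gh+\alpha(1-g)(1-r).
\]
Therefore $h\le\alpha(1-r)$. Since $a\varphi=\sqrt{ad}\ge1$,
\[
\varphi^{-1}-1\le a(1-\varphi)\le agh\le\alpha ag(1-r)=\nu(1-\psi).
\]

Now take $X=U/r$ and $Y=L/\sigma$. Then $X+Y=B[r]$ has a positive fixed vector by Lemma \ref{L1}(iii). We have $B[\lambda_*]=aX+dY$. All the weights $w_{ij}(\lambda_*)$ are at most $1/\lambda_*$, and $L^2$ is strictly lower triangular. Hence
\[
(B^2)[\lambda_*]\le\frac{U^2+UL+LU}{\lambda_*}+\frac{L^2}{\sigma(\lambda_*)}=arX^2+a\sigma(XY+YX)+d\sigma Y^2 .
\]
It follows that $0\le I-H[\lambda_*]\le R_1+R_2$, with $R_1$, $R_2$ as in Lemma \ref{L5}. By that lemma, $(H+\varepsilon I)[\lambda_*]$ is a nonsingular M-matrix for every $\varepsilon>0$. Thus $r(H+\varepsilon I)<\lambda_*$.

The matrices $H$ and $\tilde A$ have the same diagonal, which is positive by Corollary \ref{C2}(ii), and $|\tilde A|\le|H|$. Letting $\varepsilon\to0$ and using Lemma \ref{L2}, we obtain $\tilde r\le r(H)\le\lambda_*$. The bound on $\tilde\rho$ follows from (\ref{om}).

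\emph{Lower bound in (i), and part (ii).} Let $n=2m$ with $m\ge2$, and put
\[
(v_0,v_1,\dots,v_{2m-1})=(1,\ m+1,\ 2,\ m+2,\ \dots,\ m,\ 2m),
\]
with subscripts taken modulo $2m$. Let $B$ have the entry $b=\sqrt{r\sigma}$ in the positions $(v_p,v_{p+1})$ and zeros elsewhere. Such a position is above the diagonal for even $p$ and below it for odd $p$. Thus $B[r]$ is a weighted cycle whose weights have product $1$, and it has a positive fixed vector. By Lemma \ref{L1}, $A\in\mathcal M_r$.

The matrix $B^2$ has the entry $b^2$ in the positions $(v_p,v_{p+2})$. These lie above the diagonal, except for $p=2m-2$ and $p=2m-1$, where they lie below it. In particular, $\tilde A$ has unit diagonal. With $\Sigma=\mathrm{diag}(I_m,-I_m)$ we have $\Sigma B\Sigma=-B$. Hence $\tilde A=H$ if $\alpha\le1$, and $\tilde A=\Sigma H\Sigma$ if $\alpha>1$. In both cases $T(\tilde A)$ is similar to $T(H)\ge0$, so $\tilde\rho=1-\omega+\omega\,r(H)$.

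Fix $0<\lambda<1$. Put $t=1/\lambda$, $s=1/\sigma(\lambda)\le t$ and $\zeta=(s/t)^{1/(2m)}\le1$. For $0\le p<2m$ define $y_{v_p}=\zeta^p\sqrt t$ if $p$ is even, and $y_{v_p}=\zeta^p\sqrt s$ if $p$ is odd. Then
\[
B[\lambda]y\ge b\sqrt{st}\,\zeta\,y,\qquad(B^2)[\lambda]y=b^2t\,\zeta^2y .
\]
The first relation is an equality except in row $v_{2m-1}$, where we use $\zeta^{2m}\le1$. In the rows $v_{2m-2}$ and $v_{2m-1}$ of the second we use $s=t\zeta^{2m}$. Therefore
\[
H[\lambda]y\le(1-\Phi_m)y,\qquad\Phi_m=\beta b\sqrt{st}\,\zeta+\alpha b^2t\,\zeta^2 .
\]
As $m\to\infty$, $\zeta\to1$ and $\Phi_m\to\Phi(\lambda)$. If $\Phi(\lambda)>1$, Lemma \ref{L1}(v) gives $r(H)\ge\lambda$ for all large $m$. In (i) this applies to every $\lambda<\lambda_*$. In (ii) we have $\Phi(r)>1$, so it applies to some $\lambda\in(r,1)$.
\end{proof}

In three cases the root is explicit:
\[
\lambda_*=r(|1-\alpha|+\alpha r)\ \ (\gamma=0),\qquad
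\lambda_*=\frac{r^2}{1-\gamma+\gamma r}\ \ (\alpha=1),\qquad
\lambda_*=r\ \ (\gamma=1).
\]
In these cases the bound of Corollary \ref{C2}(ii), with $\sigma$ in place of $\sigma_{ik}$, is best possible. For $0<\gamma<1$ and other values of $\alpha<2/(1+\sigma)$, Theorem \ref{T5} is sharper than that bound. The third case shows that for $\gamma=1$ the preconditioner $I+\alpha(L+U)$ has no gain that is uniform over $\mathcal M_r$.

\section{Conclusions}\label{se4}

For $0\le\gamma\le1$ and $0<\omega\le1$, the sufficient conditions for strict comparison in \cite{So} have been replaced by necessary and sufficient ones. This covers irreducible L-matrices and all nonsingular M-matrices, provided that $PA$ is an L-matrix. For nonsingular M-matrices the comparison has been made quantitative and extended to preconditioners for which $PA$ is not a Z-matrix. For $I+\alpha(L+U)$, both the admissible range of $\alpha$ and the worst convergence factor over $\mathcal M_r$ are exact.

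We have not treated $\omega>1$, or strict comparison for reducible matrices with $\rho>1$. The matrices that give the lower bound in Theorem \ref{T5} are nonsymmetric and of growing order. The exact worst case for symmetric matrices, or for a fixed order, is not determined here.

\end{document}
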